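# Sharp Smoothness Requirements for Density Weighted Average Derivative Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the density weighted average derivative can be estimated from $N$ observations on $k$ regressors. The regressor density is Hölder of order $a$, has a polynomially decaying envelope, and may vanish. The regression function is Hölder of order $s>1$ with bounded gradient, and the conditional variance is bounded. For $a\ge1$ the minimax root mean squared error is of exact order $N^{-\rho}$, where
$$\rho=\min\Big\{\frac12,\ \frac{4a}{4a+k},\ \frac{2(a+s-1)}{2a+2s+k}\Big\}.$$
Among all $a>0$, the parametric rate is attainable if and only if $a\ge\max\{1,k/4\}$ and $a+s\ge2+k/2$. When $1\le a<(k+2)/4$ and $s>a+1$, no nonrandom choice of kernel and bandwidth makes the Powell–Stock–Stoker estimator rate optimal. We attain the optimal rate by correcting that estimator with local linear pilots. For $a\ge1$, a version that does not use $a$ or $s$ attains the rate in probability, up to a power of $\log\log N$.

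**Keywords:** density weighted average derivative, minimax rate, low smoothness, adaptive estimation.

**JEL Classification:** C14.

## 1. Introduction

Let $f$ be the density of $k$ regressors and $g$ the conditional mean of an outcome. The density weighted average derivative $\delta_0=E[f(x)\nabla g(x)]$ identifies the coefficients of a single index model up to scale. Powell, Stock and Stoker (1989), henceforth PSS, estimated it by a kernel U-statistic and proved root-$N$ normality for sufficiently smooth densities. Powell and Stoker (1996) studied the choice of the bandwidth $h$.

Schafgans and Zinde-Walsh (2007), henceforth SZW, asked what happens with less smoothness. Suppose that $f$ is Hölder of order $a>1$ and the kernel has high order. Their Theorem 1 balances a bias of order $h^{a-1}$ against a variance of order $N^{-1}+N^{-2}h^{-k-2}$. It gives the parametric rate when $a\ge2+k/2$, and the rate $N^{-2(a-1)/(2a+k)}$ otherwise. Schafgans and Zinde-Walsh (2010) and Kotlyarova, Schafgans and Zinde-Walsh (2021) pursue the case of unknown smoothness.

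Cattaneo, Crump and Jansson (2014) proved normality of the PSS estimator for small bandwidths, and Cattaneo, Farrell, Jansson and Masini (2024) derived Edgeworth expansions. The weakest smoothness requirement that we know of comes from the small bias property of Newey, Hsieh and Robins (2004), by which the bias is a product of two smoothing errors. If $g$ has smoothness $s$, applying this property to $\nabla f$ and $fg$ gives the bias exponent $a+\min\{a,s\}-1$. Since $fg$ is in general no smoother than $f$, the parametric rate then still requires $a\ge1+k/4$, however smooth $g$ is. These results concern particular estimators. To our knowledge, the best possible rate for given $a$ and $s$ has not been determined.

We determine it for every $a\ge1$, $s>1$ and $k$, under the boundedness and tail conditions of Section 2. This covers all the density smoothness orders considered by SZW. The answer has the form of their theorem, with the bias exponent $a-1$ replaced by
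$$v_*=\min\{a+s-1,\ 2a(k+2)/k\}.$$
We construct an estimator that achieves the resulting rate and show that no estimator does better. The bounds match without logarithmic factors, and $f$ need not be bounded away from zero. We also show that the PSS estimator reaches the exponent $\min\{a+s-1,2a\}$ and cannot go beyond $2a$, so a new estimator is needed.

Several of our tools are borrowed.

- We decompose the bias by the reproducing formula of Calderón (1964). The cancellation in Lemma 1 is a commutator estimate in the spirit of Constantin, E and Titi (1994).
- Different resolutions for the factors of a cubic functional appear in Kerkyacharian and Picard (1996).
- Close pairs are combined with local polynomial fits in recent work on variance estimation by Dobriban, Mukherjee, Robins and Wang (2026); see also Aronow and Lopatto (2026). The first of these papers assumes a density bounded below, and both concern a different parameter.
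- One of our pilots uses minimax linear weights, as in Donoho (1994).
- The minimax lower bound adapts the mixture constructions of Bickel and Ritov (1988), Birgé and Massart (1995) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

Section 2 gives the assumptions. Section 3 presents the estimators and the results, Section 4 compares the rates, and Section 5 concludes. Proofs are in the Appendix.

## 2. General set-up and assumptions

We observe a random sample $z_i=(y_i,x_i^T)^T$, $i=1,\dots,N$, where $x\in\mathbb R^k$ has Lebesgue density $f$ and $g(x)=E(y|x)$. The parameter is
$$\delta_0=\int f^2\,\nabla g .$$

For $t>0$, let $m$ be the largest integer strictly below $t$. The norm $\|\cdot\|_{C^t(E)}$ is the maximum of the sup norms on $E$ of the derivatives of order at most $m$, and of the Hölder constants of exponent $t-m$ of the derivatives of order $m$. Thus $C^1$ consists of bounded Lipschitz functions. Fix $a>0$, $s>1$ and $L$, and write $B(x,t)$ for a Euclidean ball.

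**Assumption 1.** *For every $x$, $\|f\|_{C^a(B(x,1))}\le\omega(x):=L(1+|x|)^{-k-3}$.*

**Assumption 2.** *The function $g$ is continuously differentiable, and $\|\partial_jg\|_{C^{s-1}(\mathbb R^k)}\le L$ for $j=1,\dots,k$.*

**Assumption 3.** *$\operatorname{Var}(y|x)\le L$.*

Let $\mathcal P(a,s,L)$ be the class of distributions that satisfy Assumptions 1–3. The support may be unbounded, $f$ may vanish on irregular sets, and $g$ may grow linearly. The Tobit designs with normal mixture regressors in SZW belong to this class for suitable $L$. SZW impose moment conditions where we impose uniform bounds, so neither set of assumptions contains the other.

Write $\|Z\|_2=(E|Z|^2)^{1/2}$. The minimax risk is
$$R_N=\inf_{T}\ \sup_{\mathcal P(a,s,L)}\|T-\delta_0\|_2,$$
where $T$ ranges over all estimators. Define
$$\rho=\min\Big\{\frac12,\ \frac{4a}{4a+k},\ \frac{2(a+s-1)}{2a+2s+k},\ \frac{a+s-1}{2s}\Big\}.\tag{1}$$
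For $a\ge1$ the last entry is redundant, and
$$\rho=\frac{2c}{2c+k+2},\qquad c=\min\Big\{v_*,\frac{k+2}2\Big\}.$$

We now choose the kernel. Let $\varphi\ne0$ be smooth, radial, supported in $B(0,1)$, and orthogonal to all polynomials of degree at most $2k+4$. A high power of the Laplacian applied to a radial bump has these properties. With $\mathcal F$ the Fourier transform, scale $\varphi$ so that $\int_0^\infty\mathcal F\varphi(t\xi)^2\,dt/t=1$ for $\xi\ne0$. Define $K$ by
$$\mathcal FK(\xi)=1-\int_0^1\mathcal F\varphi(t\xi)^2\frac{dt}t=\int_1^\infty\mathcal F\varphi(t\xi)^2\frac{dt}t\qquad(\xi\neq0).$$
The first expression shows that $K$ integrates to one and is supported in $B(0,2)$. The second shows that $K$ is smooth. With $\varphi_t=t^{-k}\varphi(\cdot/t)$ and $K_h=h^{-k}K(\cdot/h)$,
$$K_{h'}-K_h=\int_{h'}^h\varphi_t*\varphi_t\,\frac{dt}t,\qquad h'<h.\tag{2}$$

The symbol $\lesssim$ denotes inequality up to a constant, for all sufficiently large $N$. In upper bounds with $a\ge1$, the constant depends only on $k$, $L$ and $\varphi$. Elsewhere it may also depend on $a$ and $s$. In lower bounds, $L$ is assumed to exceed a constant $L_0(k,a,s)$.

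## 3. Density weighted average derivative estimators

### 3.1 The kernel estimator

Since $K$ is even, the PSS estimator is
$$\hat\delta_N(h)=\frac1{N(N-1)}\sum_{i\ne l}\nabla K_h(x_i-x_l)(y_l-y_i).$$
For $a\ge1$ let
$$\psi(z)=2\{f(x)\nabla g(x)-(y-g(x))\nabla f(x)-\delta_0\},\qquad\Sigma=E\psi\psi^T.$$
This is the covariance matrix of PSS, denoted $\Sigma_{2\delta}$ in SZW.

**Theorem 1.** *Let $a>0$ and $s>1$.*

*(a) Suppose $a,s\le k+2$ and $h\le1/2$. Uniformly over $\mathcal P(a,s,L)$,*
$$|E\hat\delta_N(h)-\delta_0|\lesssim h^{\min\{a+s-1,\,2a\}},$$
$$\|\hat\delta_N(h)-E\hat\delta_N(h)\|_2\lesssim N^{-1/2}h^{\min\{a-1,0\}}+N^{-1}h^{-(k+2)/2}.$$
*If also $a\ge1$, $h\to0$ and $Nh^{k+2}\to\infty$, then at each distribution in the class*
$$\hat\delta_N(h)-E\hat\delta_N(h)=N^{-1}\sum_i\psi(z_i)+o_p(N^{-1/2}).$$

*(b) Let $T=\{N(N-1)\}^{-1}\sum_{i\ne l}\Psi_N(x_i-x_l)y_i$, where $\Psi_N$ is any bounded nonrandom function. Uniformly in $\Psi_N$,*
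$$\sup_{\mathcal P(a,s,L)}\|T-\delta_0\|_2\gtrsim N^{-4a/(4a+k+2)}.$$

Part (b) covers all nonrandom kernels and bandwidths, including asymmetric kernels. It also covers linear combinations of PSS estimators with nonrandom weights. For $a\ge1$, all these estimators are polynomially slower than $N^{-\rho}$ when $a<(k+2)/4$ and $s>a+1$.

### 3.2 The corrected estimator

The bias term $h^{2a}$ is present even when $g$ is linear. It arises from the oscillation of $f$ at scales below $h$, multiplied by the slope of $g$. The oscillation can be measured from the regressors alone, at lower variance than the PSS estimator incurs at those scales. The slope can be estimated at a coarser scale.

Call the first $n=\lfloor N/2\rfloor$ observations the pilot sample. Let $\operatorname{Ave}$ be the average over ordered pairs $i\ne l$ of the remaining observations, and put
$$\hat\Delta_t(x)=\operatorname{Ave}\ \varphi_t(x-x_i)\nabla\varphi_t(x-x_l)(y_l-y_i),$$
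$$\hat M_t(x)=\operatorname{Ave}\ \varphi_t(x-x_i)\nabla\varphi_t(x-x_l)(x_l-x_i)^T .$$
Given $h$, define
$$b=\max\{h,N^{-1/(k+2)}\},\qquad d=N^{-1/(2k+4)},\qquad h_1=h\,b^{2/(k+2)},\qquad h_2=h^{1+2/k}.$$
Then $h_2\le h_1\le h\le b$. For a cube $Q$ with centre $x_Q$ and side $e$, let $Q^+$ be the concentric cube of side $3e$, and let $r_Q(u)=(1,(u-x_Q)^T/e)^T$. Both pilots below use only the pilot observations with $x_i\in Q^+$.

*Fine pilot.* Partition $\mathbb R^k$ into cubes of side $b$. Call $Q$ regular if
$$\sum_{x_i\in Q^+}\{r_Q(x_i)r_Q(x_i)^T-I/4\}$$
is positive definite. On a regular cube, let $\hat\gamma$ be the slope in the least squares regression of $y_i$ on $(1,x_i^T)$, and set $\chi=0$. On the other cubes set $\hat\gamma=0$ and $\chi=1$.

*Coarse pilot.* Partition $\mathbb R^k$ into cubes of side $d$. For each $Q$, choose $w_i\in\mathbb R^k$ to minimize
$$F(w)=d^2\sum_i|w_i|+\Big(\sum_i|w_i|^2\Big)^{1/2}\quad\text{subject to}\quad\sum_iw_i=0,\quad\sum_iw_ix_i^T=I.\tag{3}$$
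On $Q$, let $\tilde\gamma$ be the projection of $\sum_iw_iy_i$ onto $[-L,L]^k$. Set $\tilde\gamma=0$ if the constraints cannot be met.

The corrected estimator is $\tilde\delta_N(h)=\hat\delta_N(h)+\hat C$, where
$$\hat C=\int_{h_1}^h\!\int\{\chi\hat\Delta_t+\hat M_t\hat\gamma\}\,dx\,\frac{dt}t+\int_{h_2}^{h_1}\!\int\hat M_t\tilde\gamma\,dx\,\frac{dt}t.\tag{4}$$
The term $\chi\hat\Delta_t$ deals with regions of low density. The fine pilot may be unavailable there, but the PSS bandwidth can be reduced to $h_1$ without raising the order of the variance.

**Theorem 2.** *Let $a\ge1$ and $s>1$, and put $h^*=N^{-2/(2c+k+2)}$.*

*(a) For every $h\in[N^{-2/(k+2)},h^*]$,*
$$\sup_{\mathcal P(a,s,L)}\|\tilde\delta_N(h)-\delta_0\|_2\le C_0\,N^{-1}h^{-(k+2)/2},$$
*for $N\ge N_0(k)$, where $C_0$ depends only on $k$, $L$ and $\varphi$. In particular, the bandwidth $h^*$ gives the rate $N^{-\rho}$.*

*(b) If $a>k/4$ and $a+s>2+k/2$, then with $h=N^{-1/(k+2)}\log N$, at each distribution in the class,*
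$$\sqrt N\{\tilde\delta_N(h)-\delta_0\}=N^{-1/2}\sum_i\psi(z_i)+o_p(1)\xrightarrow{d}N(0,\Sigma).$$

Whenever $\rho=1/2$, we have $h^*=N^{-1/(k+2)}$. A single estimator, which does not depend on $a$ or $s$, is therefore root-$N$ consistent on that whole region, including its boundary.

### 3.3 Optimality

**Theorem 3.** *For all $a>0$ and $s>1$, $R_N\gtrsim N^{-\rho}$.*

**Corollary.** *Let $s>1$ and $L\ge L_0(k,a,s)$. If $a\ge1$ or $s\le a+1$, then $R_N\asymp N^{-\rho}$. For every $a>0$,*
$$R_N=O(N^{-1/2})\quad\text{if and only if}\quad a\ge\max\{1,k/4\}\ \text{ and }\ a+s\ge2+k/2 .$$

### 3.4 Unknown smoothness

When $\rho<1/2$, the bandwidth $h^*$ depends on $a$ and $s$. We remove this dependence by the method of Lepski (1990), applied to medians over blocks as in Nemirovski and Yudin (1983).

Split the sample into $m=\lceil16\log\log N\rceil$ blocks of size $N'=\lfloor N/m\rfloor$. Let $\bar\delta(h)$ be the coordinatewise median of the $m$ estimators $\tilde\delta_{N'}(h)$. Put $\sigma(h)=C_0N'^{-1}h^{-(k+2)/2}$. Let $\mathcal H$ consist of the points $2^{-j}N'^{-1/(k+2)}$, $j=0,1,\dots$, that are at least $N'^{-2/(k+2)}$. Take $\hat h$ to be the largest $h\in\mathcal H$ such that
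$$|\bar\delta(h)-\bar\delta(h')|_\infty\le4\sigma(h')\quad\text{for all }h'\in\mathcal H\text{ with }h'\le h .$$
This rule uses $L$ but neither $a$ nor $s$.

**Theorem 4.** *There is $C=C(k,L,\varphi)$ such that, as $N\to\infty$,*
$$\sup_{a\ge1,\ s>1}\ \sup_{\mathcal P(a,s,L)}P\Big\{|\bar\delta(\hat h)-\delta_0|>C\Big(\frac{\log\log N}{N}\Big)^{\rho}\Big\}\to0 .$$

## 4. Illustration

The table compares the results for $a\ge1$. A bias exponent $v$ gives the rate $N^{-\min\{1/2,\,2v/(2v+k+2)\}}$. The last column is the rate for eight regressors when $a=2$ and $s\ge4$.

| Result | Exponent $v$ | Smallest $a$ for the rate $N^{-1/2}$, $s$ large | Example |
|---|---|---|---|
| SZW, Theorem 1 | $a-1$ | $2+k/2$ | $N^{-1/6}$ |
| Small bias property | $a+\min\{a,s\}-1$ | $1+k/4$ | $N^{-3/8}$ |
| Theorem 1 | $\min\{a+s-1,2a\}$ | $\max\{1,(k+2)/4\}$ | $N^{-4/9}$ |
| Theorem 2 | $\min\{a+s-1,2a(k+2)/k\}$ | $\max\{1,k/4\}$ | $N^{-1/2}$ |

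By Theorem 1(b), the third row cannot be improved by a nonrandom choice of kernel and bandwidth. By Theorem 3, the fourth row cannot be improved by any estimator.

With at most four regressors, a Lipschitz density suffices for the parametric rate once $s\ge1+k/2$. More generally, for large $s$ and $a\geq1$ the rate $N^{-\min\{1/2,\,4a/(4a+k)\}}$ is that for estimating $\int f^2$. Not knowing $g$ then costs nothing in rate.

## 5. Conclusions

Under Assumptions 1–3 we have found the minimax rate for the density weighted average derivative for all $a\ge1$, and the exact region of root-$N$ estimability for all $a>0$. The density needs far less smoothness than the analysis of SZW suggests, but part of the gain requires a correction to the kernel estimator.

For $a<1$ and $s>a+1$, Theorem 3 rules out the parametric rate, but we do not determine the exact rate. Our results are asymptotic, and we have not studied the finite sample behaviour of the corrected estimator.

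## 6. Appendix

Let $\bar f_t(x)$ be the average of $f$ over $B(x,t)$. Put $\Delta_t=E\hat\Delta_t$, $M_t=E\hat M_t$ and $\beta(h)=\delta_0-E\hat\delta_N(h)$. For a cube $Q$ write $\omega_Q=\omega(x_Q)$. The function $\omega$ changes by at most a constant factor over unit distances, and $\sum_Q\omega_Q\operatorname{vol}(Q)\lesssim1$ for each of our partitions. In the lemmas we assume $a,s\le k+2$.

**Lemma 1.** *For $t\le1/2$ and all $x$,*
$$|\Delta_t|\lesssim\omega\,(t^{2a}+t^{a+s-1}),\tag{A.1}$$
$$|\Delta_t-M_t\nabla g|\lesssim\omega\,(t^{2a+1}+t^{a+s-1}),\tag{A.2}$$
$$|M_t|\lesssim\omega\,t^a\min\{t^a,\bar f_t\}.\tag{A.3}$$
*Moreover, $\beta(h)=\int_0^h\int\Delta_t\,dx\,dt/t$.*

**Proof.** Fix $x$. For a function $p$ define, with all convolutions evaluated at $x$,
$$D[p]=(\varphi_t*f)\,\{\nabla\varphi_t*(fp)\}-(\nabla\varphi_t*f)\,\{\varphi_t*(fp)\}.$$
The map $D$ is linear, $D[1]=0$, and $\Delta_t(x)=D[g]$. The columns of $M_t(x)$ are the values of $D$ at the coordinates of $u\mapsto u-x$.

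Let $T$ be the Taylor polynomial of $f$ at $x$, so that $|f-T|\lesssim\omega t^a$ on $B(x,t)$. Both $\varphi_t$ and $\nabla\varphi_t$ annihilate $T$. Hence
$$|\varphi_t*f|+t|\nabla\varphi_t*f|\lesssim\omega t^a .$$
Suppose that $p=P+R$, where $P$ is a polynomial of degree below $s$, and that $|P|\lesssim t^j$ and $|R|\lesssim t^s$ on $B(x,t)$. Write $fp=TP+(f-T)P+fR$. The polynomial $TP$ is annihilated, so
$$|\varphi_t*(fp)|+t|\nabla\varphi_t*(fp)|\lesssim\omega(t^{a+j}+t^s).$$
Therefore $|D[p]|\lesssim\omega(t^{2a+j-1}+t^{a+s-1})$.

Taking $p=g-g(x)$ and $j=1$ gives (A.1). Removing also the linear Taylor term gives $j=2$ and (A.2). For $p$ a coordinate of $u-x$ we have $R=0$ and $j=1$. In this case also $|\varphi_t*f|\lesssim\bar f_t$ and $|\varphi_t*(fp)|\lesssim t\bar f_t$, and (A.3) follows.

Since $\varphi$ is even,
$$\int\varphi_t(x-u)\nabla\varphi_t(x-u')\,dx=\nabla(\varphi_t*\varphi_t)(u-u').$$
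By (2), $E\hat\delta_N(h')-E\hat\delta_N(h)=\int_{h'}^h\int\Delta_t\,dx\,dt/t$. Finally,
$$E\hat\delta_N(h')=\int f(x)\int\nabla K_{h'}(x-u)\{g(u)-g(x)\}f(u)\,du\,dx .$$
The inner integral is bounded and tends to $f(x)\nabla g(x)$ as $h'\to0$. Thus $E\hat\delta_N(h')\to\delta_0$. ∎

We use the following consequence of the Hoeffding decomposition. If $U$ is the average of $\Xi(z_i,z_l)$ over ordered pairs from a sample of size comparable to $N$, then
$$\|U-EU\|_2^2\lesssim N^{-1}\{\|E(\Xi|z_1)\|_2^2+\|E(\Xi|z_2)\|_2^2\}+N^{-2}\|\Xi\|_2^2.\tag{A.4}$$

**Proof of Theorem 1.** (a) The bias bound follows from Lemma 1. The symmetric kernel $\Xi=\nabla K_h(x_1-x_2)(y_2-y_1)$ satisfies $\|\Xi\|_2^2\lesssim h^{-k-2}$, and
$$E(\Xi|z_1=z)=-\{y-g(x)\}(\nabla K_h*f)(x)+\int\nabla K_h(x-u)\{g(u)-g(x)\}f(u)\,du .$$
The last integral is bounded, and $|\nabla K_h*f|\lesssim h^{\min\{a-1,0\}}$. Now (A.4) gives the variance bound.

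If $a\ge1$, then $f$ is Lipschitz, so $\nabla K_h*f\to\nabla f$ boundedly and almost everywhere. Hence $2\{E(\Xi|z_1)-E\Xi\}\to\psi(z_1)$ in mean square. The degenerate part of the U-statistic has variance $O(N^{-2}h^{-k-2})=o(N^{-1})$. This proves the expansion.

(b) It suffices to consider first components, so take $\Psi=\Psi_N$ real valued. Let $f_0$ be an even Schwartz density whose Fourier transform is supported in $B(0,1)$. Let $y$ be the first coordinate of $x$ plus an independent standard normal error. For $R\ge3$, $\eta=R^{-a}$ and $\xi\in[R,2R]^k$, put
$$f_\xi(x)=f_0(x)\{1+\eta\cos(\xi^Tx)\}.$$
These are densities, and the resulting distributions lie in $\mathcal P(a,s,L)$. With $\kappa=\int f_0^2$, the target is $\kappa$ under $f_0$ and $\kappa(1+\eta^2/2)$ under $f_\xi$.

Put $\varrho=f_0*f_0$, $\Phi=\Psi\varrho$ and $S(\xi)=\int\Phi(w)\sin(\xi^Tw)\,dw$. In the integral defining $ET$, substitute $x_1=u+w/2$ and $x_2=u-w/2$. The function
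$$u\mapsto(u_1+w_1/2)f_0(u+w/2)f_0(u-w/2)$$
has Fourier transform supported in $B(0,2)$. So all terms that oscillate in $u$ at frequency $\xi$ or $2\xi$ integrate to zero. In the other terms, the part containing $u_1$ vanishes because $f_0$ is even. Thus
$$E_\xi T=\frac12\int w_1\Phi(w)\Big\{1+\frac{\eta^2}2\cos(\xi^Tw)\Big\}dw=E_0T+\frac{\eta^2}4\,\partial_1S(\xi).$$

Suppose that the maximal risk is at most $\kappa\eta^2/8$. Comparing the biases under $f_0$ and $f_\xi$ gives $\partial_1S\ge\kappa$ on $[R,2R]^k$. Then $\int S^2\ge\kappa^2R^{k+2}/12$. Plancherel's theorem and the boundedness of $\varrho$ give $\int\Psi^2\varrho\gtrsim R^{k+2}$.

Under $f_0$, conditioning on the regressors gives
$$\operatorname{Var}T\ge\frac{E\{\sum_{l\ne1}\Psi(x_1-x_l)\}^2}{N(N-1)^2}\ge\frac{\int\Psi^2\varrho}{N(N-1)}.$$
The second inequality holds because each cross term equals $E[\{E(\Psi(x_1-x_2)|x_1)\}^2]\ge0$. The maximal risk is therefore at least a constant times $\min\{R^{-2a},N^{-1}R^{(k+2)/2}\}$. Take $R=N^{2/(4a+k+2)}$. ∎

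In Lemmas 2–5 we assume $a\ge1$ and $N^{-2/(k+2)}\le h\le N^{-1/(k+2)}\log N$. We take $N\ge N_0(k)$, so that all the cubes $Q^+$ have diameter below one and $h_1\le d^2$.

**Lemma 2.** *Let $t\le1/2$. For a nonrandom indicator function $\chi$ and a bounded nonrandom vector field $\gamma$,*
$$\Big\|\int\chi(\hat\Delta_t-\Delta_t)\Big\|_2^2\lesssim N^{-2}t^{-k-2}\int\chi\bar f_t^2+N^{-1}\int\chi\,\omega\bar f_t,$$
$$\Big\|\int(\hat M_t-M_t)\gamma\Big\|_2^2\lesssim(N^{-2}t^{-k}+N^{-1}t^2)\int\omega\bar f_t|\gamma|^2 .$$

**Proof.** Both statistics have kernels of the form $\Xi=\int Y_x\,dx$, where
$$Y_x=\varphi_t(x-x_1)\nabla\varphi_t(x-x_2)V_x .$$
In the first case $V_x=\chi(x)(y_2-y_1)$, and we put $A(x)=\chi(x)$. In the second case $V_x=(x_2-x_1)^T\gamma(x)$, and we put $A(x)=t|\gamma(x)|$.

The variable $Y_x$ vanishes unless $x_1,x_2\in B(x,t)$. Applying Cauchy–Schwarz in $x$ gives
$$\|\Xi\|_2^2\lesssim t^k\int\|Y_x\|_2^2\,dx,\qquad\|E(\Xi|z_j)\|_2^2\lesssim t^k\int\|E(Y_x|z_j)\|_2^2\,dx .$$
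By Assumptions 2 and 3, $\|Y_x\|_2^2\lesssim t^{-2k-2}\bar f_t(x)^2A(x)^2$.

On $B(x,t)$, the function $f$ differs from $f(x)$ by $O(\omega t)$, and $g$ differs from $g(x)$ by $O(t)$. Since $\varphi_t$ and $\nabla\varphi_t$ annihilate affine functions, integrating out the other observation gives
$$|E(Y_x|z_j)|\lesssim t^{-k}\omega(x)A(x)\{1+|y_j-g(x)|\}\,1\{x_j\in B(x,t)\},\qquad j=1,2 .$$
Hence $\|E(Y_x|z_j)\|_2^2\lesssim t^{-k}\omega\bar f_tA^2$. Apply (A.4), using $\bar f_t\lesssim\omega$ for the second statement. ∎

**Lemma 3.** *For $t\le b$, the fine pilot satisfies*

*(i) $E\int\chi\bar f_t^2\lesssim b^2$ and $E\int\chi\,\omega\bar f_t\lesssim b$;*

*(ii) $E\int\omega\bar f_t|\hat\gamma|^2\lesssim1$;*

*(iii) $\big\|\int(1-\chi)M_t(\hat\gamma-\nabla g)\big\|_2\lesssim t^{2a}b^{\min\{s-1,1\}}+(t/N)^{1/2}$.*

**Proof.** Let $m_Q$ be the average of $f$ over $Q^+$, and let $n_Q$ be the number of pilot observations in $Q^+$. Cubes with $m_Q=0$ contribute nothing. We have $\sum_Qb^km_Q\lesssim1$ and $Nb^{k+2}\ge1$. Also
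$$\int_Q\bar f_t\lesssim b^km_Q,\qquad\sup_{Q^+}|f-m_Q|\le C\omega_Qb .$$

(i) Let $\pi_Q$ be the probability that $Q$ is not regular. If $m_Q\ge2C\omega_Qb$, then $f\ge m_Q/2$ on $Q^+$. Under the uniform law on $Q^+$, the second moment matrix of $r_Q$ is at least $3I/4$. So the matrix in the definition of regularity has mean at least $nP(Q^+)I/8$. Its entries have variance $O(nP(Q^+))$. Chebyshev's inequality gives $\pi_Q\lesssim1/(Nb^km_Q)\le b^2/m_Q$.

Combining this with the case $m_Q<2C\omega_Qb$, we obtain for every cube
$$\pi_Qm_Q\lesssim\omega_Qb+b^2,\qquad\pi_Qm_Q(m_Q+\omega_Qb)\lesssim\omega_Q^2b^2+m_Qb^2 .$$
Since $\bar f_t\lesssim m_Q+\omega_Qb$ on $Q$, summing over cubes proves (i).

(ii) On a regular cube, $\hat\gamma=\sum_iw_{Qi}y_i$, where the weights satisfy the constraints in (3). Regularity gives $\sum_i|w_{Qi}|^2\lesssim1/(n_Qb^2)$, and hence $\sum_i|w_{Qi}|\lesssim1/b$. Put $e_i=y_i-g(x_i)$. Taylor's formula gives, for $x\in Q$,
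$$\hat\gamma-\nabla g(x)=O(b^{\min\{s-1,1\}})+\sum_iw_{Qi}e_i.\tag{A.5}$$
Set $w_{Qi}=0$ on the other cubes. Because $n_Q$ is binomial, $E[1\{n_Q\ge1\}/n_Q]\lesssim1/(Nb^km_Q)$. Therefore
$$E\sum_i|w_{Qi}|^2\lesssim\frac1{Nb^{k+2}m_Q}\le\frac1{m_Q}.\tag{A.6}$$
The expectation in (ii) is thus at most a constant times $\sum_Q\omega_Qb^k(m_Q+1)\lesssim1$.

(iii) By (A.3), the first term in (A.5) contributes $O(t^{2a}b^{\min\{s-1,1\}})$. Put $W_Q=\int_QM_t$. The two bounds in (A.3) give
$$|W_Q|^2\lesssim\omega_Q^2b^{2k}t^{3a}m_Q .$$
Given the regressors, the $e_i$ are independent and centred. Each $x_i$ lies in a bounded number of the cubes $Q^+$. By (A.6),
$$\Big\|\sum_QW_Q\sum_iw_{Qi}e_i\Big\|_2^2\lesssim\sum_Q\frac{|W_Q|^2}{Nb^{k+2}m_Q}\lesssim\frac{t^{3a}}{Nb^2}\le\frac tN .\qquad∎$$

The coarse pilot can be inaccurate on a cube where the density is concentrated near a hyperplane. The next lemma shows that such a cube also carries little weight.

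**Lemma 4.** *Let $k\ge4$, $s\ge2$ and $t\le d^2$. Then*
$$\Big\|\int M_t(\tilde\gamma-\nabla g)\Big\|_2\lesssim d\,(t^{2a}+t^aN^{-1/4}).$$

**Proof.** Put $\tau=\max\{t^a,N^{-1/4}\}$. For a cube $Q$ of side $d$, define
$$\varepsilon_Q=\frac1{\tau d^k}\int_Q\min\{\tau,\bar f_t\}\in[0,1],\qquad Z_Q=\sup_{x\in Q}|\tilde\gamma-\nabla g(x)|\lesssim1 .$$
By (A.3) and Minkowski's inequality, the norm in the lemma is at most a constant times
$$t^a\tau\sum_Q\omega_Qd^k\,\varepsilon_Q\|Z_Q\|_2 .$$
It therefore suffices to prove $\varepsilon_Q\|Z_Q\|_2\lesssim d$. Drop the subscript $Q$. We may assume $\varepsilon>C_1d$, where $C_1$ is a constant chosen below.

Let $\kappa_t$ be the uniform density on $B(0,t)$. With the convention $\tau/0=\infty$, put
$$p(u)=\int_Q\kappa_t(x-u)\min\{1,\tau/\bar f_t(x)\}\,dx\in[0,1].$$
The measure $\nu(du)=p(u)f(u)\,du$ is carried by $Q^+$ and has mass $\varepsilon\tau d^k$.

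Let $v\in\mathbb R^{k+1}$ be a unit vector. If $|u-x|\le t$, then $|v^Tr(u)-v^Tr(x)|\le t/d\le d$. Hence, for $\eta>0$,
$$\nu\{|v^Tr|\le\eta\}\le\tau\operatorname{vol}\{x\in Q:|v^Tr(x)|\le\eta+d\}\le C_2\tau d^k(\eta+d),$$
where $C_2$ depends only on $k$. Take $C_1=4C_2$ and $\eta=\varepsilon/(4C_2)$. Then at least half the mass of $\nu$ lies where $|v^Tr|>\eta$. With $\mu=n\varepsilon\tau d^k$, the matrix $H=n\int rr^Td\nu$ therefore has smallest eigenvalue $\gtrsim\mu\varepsilon^2$.

Write $p_i=p(x_i)$, $r_i=r(x_i)$ and $\hat H=\sum_{i\le n}p_ir_ir_i^T$. In the Frobenius norm,
$$E|H^{-1/2}\hat HH^{-1/2}-I|^2\le nE\,p_1^2|H^{-1/2}r_1|^4\le(k+1)\sup_{Q^+}|H^{-1/2}r|^2\lesssim\frac1{\mu\varepsilon^2}.$$
So $H/2\le\hat H\le3H/2$ outside an event of probability $O(1/(\mu\varepsilon^2))$.

When these inequalities hold, let $w_i$ be $d^{-1}$ times the last $k$ entries of $p_i\hat H^{-1}r_i$. These weights satisfy the constraints in (3). Also $\sum_ip_i=\hat H_{11}\le3\mu/2$. Consequently
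$$\sum_i|w_i|^2\le\frac{\operatorname{tr}\hat H^{-1}}{d^2}\lesssim\frac1{\mu\varepsilon^2d^2},\qquad\sum_i|w_i|\le\frac1d\Big(\operatorname{tr}\hat H^{-1}\sum_ip_i\Big)^{1/2}\lesssim\frac1{\varepsilon d}.$$
The minimum in (3) is then $O\big(d/\varepsilon+(\mu\varepsilon^2d^2)^{-1/2}\big)$.

Since $s\ge2$, Taylor's formula bounds the root mean square of $Z$, given the regressors, by a constant times $d+\min F$. The projection onto $[-L,L]^k$ cannot increase the error. On the exceptional event we use $Z\lesssim1$. Altogether,
$$\varepsilon\|Z\|_2\lesssim d+\varepsilon\min\{1,(n\tau d^{k+2}\varepsilon^3)^{-1/2}\}\le d+(n\tau d^{k+2})^{-1/3},$$
where the last step uses $\min\{1,x\}\le x^{2/3}$. For $k\ge4$,
$$n\tau d^{k+5}\gtrsim N^{3/4-(k+5)/(2k+4)}\ge1 .$$
So $(n\tau d^{k+2})^{-1/3}\lesssim d$, as required. ∎

**Lemma 5.** *Put $d_k=d$ for $k\ge4$ and $d_k=1$ for $k\le3$. Then*
$$\|\hat C-\beta(h)\|_2\lesssim N^{-1}h^{-(k+2)/2}+N^{-1/2}b^{1/2}\log N+h^{v_*}+1\{s>a+1\}\,(h^{2a}b+h_1^{2a}d_k).$$

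**Proof.** Let $\bar C$ be the expectation of $\hat C$ given the pilot sample. It is obtained from (4) by replacing $\hat\Delta_t$ and $\hat M_t$ with $\Delta_t$ and $M_t$.

Apply Lemma 2 conditionally on the pilot sample. Then use Lemma 3(i)–(ii), the boundedness of $\tilde\gamma$, and Minkowski's inequality in $t$. This gives
$$\|\hat C-\bar C\|_2\lesssim\int_{h_1}^h\big(N^{-1}t^{-(k+2)/2}b+N^{-1/2}b^{1/2}\big)\frac{dt}t+\int_{h_2}^h\big(N^{-1}t^{-k/2}+N^{-1/2}t\big)\frac{dt}t .$$
By construction, $h_1^{-(k+2)/2}b=h_2^{-k/2}=h^{-(k+2)/2}$. So the right side is bounded by the first two terms in the lemma.

Next, Lemma 1 gives
$$\beta(h)-\bar C=\int_0^{h_2}\!\!\int\Delta_t\,dx\frac{dt}t+\int_{h_1}^h\!\int(1-\chi)(\Delta_t-M_t\hat\gamma)\,dx\frac{dt}t+\int_{h_2}^{h_1}\!\!\int(\Delta_t-M_t\tilde\gamma)\,dx\frac{dt}t .$$
By (A.1), the first term is $O(h^{v_*})$. By (A.2), replacing $\Delta_t$ with $M_t\nabla g$ in the other two terms costs $O(h^{2a}b+h^{v_*})$.

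After this replacement, Lemma 3(iii) bounds the root mean square of the second term by a constant times
$$h^{2a}b^{\min\{s-1,1\}}+N^{-1/2}b^{1/2}.$$
The third term is always $O(h_1^{2a})$, by (A.3). If $k\ge4$ and $s\ge2$, Lemma 4 improves this to
$$d(h_1^{2a}+h_1^aN^{-1/4})\lesssim dh_1^{2a}+N^{-1/2}b^{1/2},$$
since $d\le b^{1/2}$.

If $s\le a+1$, every term containing $h^{2a}$ or $h_1^{2a}$ is at most $h^{a+s-1}=h^{v_*}$. If $s>a+1$, then $s>2$, and the stated bound follows. ∎

**Proof of Theorem 2.** If $a$ or $s$ exceeds $k+2$, replace it by $k+2$. This multiplies the Hölder bounds by a factor that depends only on $k$. It changes neither $c$ nor the conditions in (b). We have
$$\tilde\delta_N(h)-\delta_0=\{\hat\delta_N(h)-E\hat\delta_N(h)\}+\{\hat C-\beta(h)\}.\tag{A.7}$$

(a) Write $h=N^{-2/(2c'+k+2)}$ with $0\le c'\le c$, and put $q=2c'/(k+2)\in[0,1]$. Then
$$c'=kq/2+q,\qquad2a\ge kq/2,\qquad N^{-1/2}\le N^{-1}h^{-(k+2)/2}=h^{c'},$$
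$$b=h^{(1+q)/2},\qquad d=h^{(1+q)/4},\qquad h_1=h^{1+(1+q)/(k+2)} .$$
By Theorem 1(a), Lemma 5 and $c'\le v_*$, it remains to bound $h^{2a}b$ and $h_1^{2a}d_k$ by $h^{c'}$.

The exponent of $h$ in $h^{2a}b$ is at least $kq/2+(1+q)/2\ge c'$.

For $k\ge4$, we have $k/(2k+4)\ge1/3$. So the exponent of $h$ in $h_1^{2a}d$ exceeds $c'$ by at least
$$\frac{q(1+q)}3+\frac{1+q}4-q=\frac{4q^2-5q+3}{12}>0.\tag{A.8}$$

For $k\le3$, use $a\ge1$. The exponent of $h$ in $h_1^{2a}$ exceeds $c'$ by at least
$$2+\frac{2(1+q)}{k+2}-\frac{(k+2)q}2>0.\tag{A.9}$$
Indeed, for $k\le2$ the subtracted term is at most $2$, and for $k=3$ the expression equals $2.4-2.1q$. This proves (a).

(b) Now $b=h$ and $Nh^{k+2}\to\infty$, so the first two terms in Lemma 5 are $o(N^{-1/2})$. Up to powers of $\log N$, the other terms are those of part (a) with $q=1$. They are polynomially smaller than $N^{-1/2}$, because $v_*>(k+2)/2$, $2a+1>(k+2)/2$, and the inequalities (A.8) and (A.9) are strict. Thus $\hat C-\beta(h)=o_p(N^{-1/2})$. The result follows from (A.7), Theorem 1(a) and the central limit theorem. ∎

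**Proof of Theorem 3.** We bound the risk for the first component $\delta_{01}$ by Le Cam's method. Suppose that $\delta_{01}$ is constant under each of two priors, and that the two values differ by $D$. If the two mixture laws of the sample are within total variation distance $1/2$, then $R_N\ge D/4$. It is enough to make their squared Hellinger distance $\mathsf H^2$ small.

Let $f_0$ be a smooth compactly supported density equal to $1/2$ on $[0,1]^k$. Let $\theta\ne0$ be smooth with compact support in $(0,1)^k$ and $\int\theta=0$. For $h$ the reciprocal of an integer, divide $[0,1]^k$ into $h^{-k}$ cubes with lower corners $t_j$. Put
$$\theta_j=\theta\Big(\frac{\cdot-t_j}h\Big),\qquad\theta_j'=(\partial_1\theta)\Big(\frac{\cdot-t_j}h\Big).$$
For signs $\lambda_j$, a small constant $\epsilon$, $\eta=\epsilon h^a$ and $0<\zeta\le\epsilon h^s$, define
$$f_\lambda=f_0+\eta\sum_j\lambda_j\theta_j,\qquad G_\lambda=\zeta\sum_j\lambda_j\theta_j' .$$
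For $\sigma=\pm1$, let $P_{\lambda,\sigma}$ have density $(f_\lambda+\sigma yG_\lambda)/2$ on $\{-1,1\}\times\mathbb R^k$.

The regression function is $\sigma G_\lambda/f_\lambda$ on the unit cube and zero elsewhere. On each small cube it is $\zeta$ times a rescaled smooth bump with uniformly bounded derivatives. Its $C^s$ norm is therefore $O(\zeta h^{-s})=O(\epsilon)$. Hence $P_{\lambda,\sigma}\in\mathcal P(a,s,L)$. Integration by parts gives, for every $\lambda$,
$$\delta_{01}=-2\sigma\int G_\lambda\,\partial_1f_\lambda=-2\sigma\,\eta\zeta h^{-1}\int(\partial_1\theta)^2 .\tag{A.10}$$

*The first and fourth entries of (1).* Set all $\lambda_j=1$ and $\zeta=\epsilon N^{-1/2}$, which is allowed when $h^s\ge N^{-1/2}$. Compare $\sigma=1$ with $\sigma=-1$. Then $\mathsf H^2\lesssim N\zeta^2=\epsilon^2$, so $R_N\gtrsim N^{-1/2}h^{a-1}$. The choices $h=1$ and $h\asymp N^{-1/(2s)}$ give the two entries.

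*The second and third entries.* Let the $\lambda_j$ be independent fair signs, and consider two comparisons.

- **(I)** Fix a smooth compactly supported $g_0$ with $|g_0|\le1$ and $\partial_1g_0=1/2$ on the unit cube. Let $y\in\{-1,1\}$ have conditional mean $g_0$. Compare the densities $f_\lambda$ and $f_0$, with $h\asymp N^{-2/(4a+k)}$. The values of $\delta_{01}$ differ by $\frac12\eta^2\int\theta^2\asymp N^{-4a/(4a+k)}$.
- **(II)** Compare $P_{\lambda,1}$ with $P_{\lambda,-1}$, taking $\zeta=\epsilon h^s$ and $h\asymp N^{-2/(2a+2s+k)}$. By (A.10), the difference is of order $N^{-2(a+s-1)/(2a+2s+k)}$.

Comparison (II) is needed only when $|a-s|\le k/2$. If $s>a+k/2$, the fourth entry of (1) is smaller than the third. If $a>s+k/2$, the third entry exceeds $1/2$.

Let $P_0$ be the law with regressor density $f_0$, and with conditional mean $g_0$ in (I) and zero in (II). On cube $j$, the two hypotheses have densities $1+\lambda_ju$ and $1+\lambda_ju'$ relative to $P_0$, where
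$$\text{(I)}\quad u=2\eta\theta_j,\ \ u'=0;\qquad\qquad\text{(II)}\quad u,u'=2\eta\theta_j\pm2\zeta y\theta_j' .$$
These functions have mean zero under $P_0$ given the cube. They are bounded by some $U\le1/2$, with $U\lesssim\eta$ in (I) and $U\lesssim\eta+\zeta$ in (II). Our choices of $h$ give
$$Nh^kU^2\lesssim h^{k/2}\ \text{ in (I)},\qquad Nh^kU^2\lesssim h^{k/2-|a-s|}\ \text{ in (II)}.$$
In both cases, therefore, $Nh^kU^2\lesssim1$.

The allocation of observations to cubes has the same law under both mixtures. Given the allocation, the cubes are independent. For a cube with $l$ observations, the mixture density is
$$\Lambda_u=\tfrac12\prod_{i\le l}(1+u_i)+\tfrac12\prod_{i\le l}(1-u_i)\ge(1-U^2)^{l/2}.$$
Take norms and inner products under $P_0$ given the cube. Expanding the products gives
$$E(\Lambda_u-\Lambda_{u'})^2=\sum_{m\ge2\text{ even}}\binom lmD_m,\qquad D_m=\|u\|^{2m}+\|u'\|^{2m}-2\langle u,u'\rangle^m .$$

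In (I), $D_m\lesssim\eta^4U^{2m-4}$. In (II), let $A_1$ and $A_2$ be the squared norms of the orthogonal functions $2\eta\theta_j$ and $2\zeta y\theta_j'$. For even $m$,
$$D_m=2\{(A_1+A_2)^m-(A_1-A_2)^m\}\le4mA_1A_2U^{2m-4}.$$
Thus $D_m\lesssim m\Theta U^{2m-4}$, with $\Theta=\eta^4$ in (I) and $\Theta=\eta^2\zeta^2$ in (II).

Since $m\binom lm\le l(l-1)\binom{l-2}{m-2}$, the squared Hellinger distance within the cube is at most
$$(1-U^2)^{-l/2}E(\Lambda_u-\Lambda_{u'})^2\lesssim\Theta\,l(l-1)(1+3U^2)^l .$$
The count $l$ is binomial with parameters $N$ and $h^k/2$. Taking expectations and summing over the $h^{-k}$ cubes gives
$$\mathsf H^2\lesssim h^{-k}\,\Theta\,(Nh^k)^2\exp(3Nh^kU^2)\lesssim\Theta N^2h^k\lesssim\epsilon^4 .$$
Choosing $\epsilon$ small completes the proof. ∎

**Proof of the Corollary.** For $a\ge1$, combine Theorems 2(a) and 3. For $a<1$ and $s\le a+1$, apply Theorem 1(a) with
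$$h=\max\{N^{-1/(2s)},N^{-2/(2a+2s+k)}\}.$$
All three error terms are then $O(h^{a+s-1})=O(N^{-\rho})$. Finally, by (1), $\rho=1/2$ exactly when $a\ge k/4$, $a+s\ge2+k/2$ and $a\ge1$. ∎

**Proof of Theorem 4.** Let $h^*$ be the bandwidth of Theorem 2 for sample size $N'$, and let $h^\circ$ be the largest point of $\mathcal H$ not exceeding it. Since $c\ge1$, this point exists for large $N$, uniformly in $a$ and $s$, and $h^\circ\ge h^*/2$.

Fix $h\in\mathcal H$ with $h\le h^\circ$. By Theorem 2(a) and Markov's inequality, each block estimator is within $2\sigma(h)$ of $\delta_0$ with probability at least $3/4$. Hoeffding's inequality then gives
$$P\{|\bar\delta(h)-\delta_0|_\infty>2\sigma(h)\}\le e^{-m/8}\le(\log N)^{-2}.$$
There are $O(\log N)$ grid points. So with probability $1-O(1/\log N)$, the bound $2\sigma(h)$ holds for all $h\le h^\circ$ in $\mathcal H$.

On that event, $h^\circ$ satisfies the selection criterion, because $\sigma$ is decreasing. Hence $\hat h\ge h^\circ$, and
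$$|\bar\delta(\hat h)-\delta_0|_\infty\le4\sigma(h^\circ)+2\sigma(h^\circ)\lesssim N'^{-\rho}\lesssim\Big(\frac{\log\log N}N\Big)^{\rho}.\qquad∎$$

## References

[1] Aronow, P.M. and P. Lopatto (2026): "Nearly-minimax variance estimation under rough random design," arXiv:2607.13170.

[2] Bickel, P.J. and Y. Ritov (1988): "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, **50**, 381–393.

[3] Birgé, L. and P. Massart (1995): "Estimation of integral functionals of a density," *Annals of Statistics*, **23**, 11–29.

[4] Calderón, A.P. (1964): "Intermediate spaces and interpolation, the complex method," *Studia Mathematica*, **24**, 113–190.

[5] Cattaneo, M.D., R.K. Crump and M. Jansson (2014): "Small bandwidth asymptotics for density-weighted average derivatives," *Econometric Theory*, **30**, 176–200.

[6] Cattaneo, M.D., M.H. Farrell, M. Jansson and R.P. Masini (2024): "Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators," arXiv:2301.00277.

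[7] Constantin, P., W. E and E.S. Titi (1994): "Onsager's conjecture on the energy conservation for solutions of Euler's equation," *Communications in Mathematical Physics*, **165**, 207–209.

[8] Dobriban, E., R. Mukherjee, J.M. Robins and Z. Wang (2026): "Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach," arXiv:2609.08783.

[9] Donoho, D.L. (1994): "Statistical estimation and optimal recovery," *Annals of Statistics*, **22**, 238–270.

[10] Kerkyacharian, G. and D. Picard (1996): "Estimating nonquadratic functionals of a density using Haar wavelets," *Annals of Statistics*, **24**, 485–507.

[11] Kotlyarova, Y., M.M.A. Schafgans and V. Zinde-Walsh (2021): "Rates of expansions for functional estimators," *Journal of Quantitative Economics*, **19**, 121–139.

[12] Lepski, O.V. (1990): "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, **35**, 454–466.

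[13] Nemirovski, A.S. and D.B. Yudin (1983): *Problem Complexity and Method Efficiency in Optimization*, Wiley.

[14] Newey, W.K., F. Hsieh and J.M. Robins (2004): "Twicing kernels and a small bias property of semiparametric estimators," *Econometrica*, **72**, 947–962.

[15] Powell, J.L., J.H. Stock and T.M. Stoker (1989): "Semiparametric estimation of index coefficients," *Econometrica*, **57**, 1403–1430.

[16] Powell, J.L. and T.M. Stoker (1996): "Optimal bandwidth choice for density-weighted averages," *Journal of Econometrics*, **75**, 291–316.

[17] Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009): "Semiparametric minimax rates," *Electronic Journal of Statistics*, **3**, 1305–1321.

[18] Schafgans, M.M.A. and V. Zinde-Walsh (2007): "Robust average derivative estimation," CIREQ Cahier 12-2007.

[19] Schafgans, M.M.A. and V. Zinde-Walsh (2010): "Smoothness adaptive average derivative estimation," *Econometrics Journal*, **13**, 40–62.
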